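# The Ehrgott–Shao–Schöbel algorithm on compact convex problems: finite for three objectives, not always for four

Claude

*Autonomous unpublished manuscript*

**Abstract** Ehrgott, Shao and Schöbel approximate the nondominated set of a convex multi-objective programme by joining the vertices of an outer polyhedron to a fixed interior point and cutting where these segments meet the boundary. The method stops when every vertex is within $\epsilon$ of its boundary point. We show that, for compact feasible sets and supporting cuts, termination depends on the number $p$ of objectives. For $p=2$ there are $O(\epsilon^{-1/2})$ cuts. For $p=3$ every run is finite, but its length cannot be bounded in terms of $\epsilon$, the ranges of the objectives and the position and depth of the interior point. For $p\ge4$ and any prescribed interior point with positive components, we construct an infinitely differentiable problem with a Slater point on which, for all small $\epsilon$, the algorithm runs forever whichever vertices are chosen. We also give a polynomial problem with four objectives that has an infinite run for every interior point in a cube and all small $\epsilon$. A one-sided stopping test restores termination and keeps the approximation guarantee.

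**Keywords** Multi-objective optimization · Convex optimization · Outer approximation · Finite termination

## 1 Introduction

A convex multi-objective programme usually has infinitely many nondominated points, so an algorithm can only approximate them. Outer approximation methods enclose the extended feasible set $\mathcal P$ in objective space in a polyhedron and cut off vertices until all of them are close to $\mathcal P$.

Benson [4] introduced this approach for linear problems. As in Veinott's supporting hyperplane method [15], a vertex is joined to a fixed interior point $\hat p$, and the cut is made where the segment enters $\mathcal P$. Shao and Ehrgott [14] accept a vertex if the part of the segment outside $\mathcal P$ has length at most $\epsilon$. Ehrgott, Shao and Schöbel [8] carry this over to convex problems. They prove that the output consists of weakly $\varepsilon$-nondominated points and ask whether the number of iterations can be bounded. They do not discuss whether it is finite.

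Later work has mostly changed the algorithm. Löhne et al. [13] measure the error in a fixed direction and note that this widens the class of problems that can be treated. Vertex selection rules are proposed in [6] and [10]. Ararat et al. [2] prove finiteness for a norm-minimizing method whose vertices are confined to a compact set. For a related method they obtain the rate $O(k^{-2/(p-1)})$ in the Euclidean norm [3], and other norms are studied in [1]. The same rate is known for a gauge-based method with a prescribed vertex order [11, 12]. For the algorithm of [8] itself, the overview in [10, Table 1] records no finiteness result. We know of no earlier proof or counterexample for compact feasible sets.

In this paper we determine for which numbers of objectives the algorithm of [8] is finite on all compact convex problems. It is finite for $p\le3$. For $p\ge4$ it is not, and no vertex selection rule can make it so. Already for $p=3$, no iteration bound holds in terms of the usual geometric parameters.

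The cause is that a cut nearly parallel to a coordinate axis can create a very remote vertex. The segment from such a vertex to $\hat p$ meets the boundary at a small angle, so the vertex can fail the test although it is very close to $\mathcal P$. A remote vertex must lie on a cut that involves at least three objectives, while the cut made at that vertex omits the remote coordinate. With three objectives the process therefore dies out. With four, two coordinates can take turns at being remote.

In Sect. 2 we state the algorithm. In Sect. 3 we count the cuts of a given depth and derive a stopping test that works for every $p$. Section 4 treats two and three objectives. In Sect. 5 we give a polynomial example with an infinite run, and in Sect. 6 a smooth problem on which all runs are infinite. We conclude in Sect. 7.

## 2 The problem and the algorithm

We write $y^1\leqq y^2$ and $y^1<y^2$ for componentwise inequalities, $\mathbb R^p_{\geqq}$ for the nonnegative orthant and $\|\cdot\|$ for the Euclidean norm. Let $e=(1,\dots,1)^T$ and $\xi_+=\max\{\xi,0\}$. Consider

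$$\min f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t. } x\in\mathcal X=\{x\in\mathbb R^n: g(x)\leqq0\},\tag{1}$$

where $p\ge2$ and all components of $f$ and $g$ are convex on $\mathbb R^n$. Throughout, $\mathcal X$ is nonempty and compact. Let $\mathcal Y=f(\mathcal X)$. The set $\mathcal P=\mathcal Y+\mathbb R^p_{\geqq}$ is closed and convex. The ideal point $y^I$ is given by $y^I_i=\min\{y_i:y\in\mathcal Y\}$. A point $y\in\mathcal P$ is weakly $\epsilon e$-nondominated if no $y'\in\mathcal P$ satisfies $y'<y-\epsilon e$.

Fix $\hat p\in\operatorname{int}\mathcal P$. For $s\notin\mathcal P$ there is a unique $\kappa(s)\in(0,1)$ such that

$$y(s)=s+\kappa(s)(\hat p-s)\in\operatorname{bd}\mathcal P .$$

For $s\in\mathcal P$ we set $\kappa(s)=0$ and $y(s)=s$. The error used in [8] is

$$d(s)=\|y(s)-s\|=\kappa(s)\,\|\hat p-s\|.\tag{2}$$

**Algorithm 2.1** (Ehrgott, Shao and Schöbel [8])

*Initialization.* Choose $\epsilon>0$. Set $S^0=y^I+\mathbb R^p_{\geqq}$ and $k=0$.

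*Iteration steps.*

- **(k1)** If $d(s)\le\epsilon$ for all vertices $s$ of $S^k$, stop. Otherwise choose any vertex $s^k$ with $d(s^k)>\epsilon$.
- **(k2)** Set $y^k=y(s^k)$. Find $\lambda^k\geqq0$ with $e^T\lambda^k=1$ and $\lambda^{kT}y\ge\lambda^{kT}y^k$ for all $y\in\mathcal P$.
- **(k3)** Set $S^{k+1}=S^k\cap\{y:\lambda^{kT}y\ge\lambda^{kT}y^k\}$, increase $k$ by one and go to (k1).

*Results.* The outer approximation is $S^k$. The inner approximation is $\mathcal P^i=\operatorname{conv}\{y(s):s\in\operatorname{vert}S^k\}+\mathbb R^p_{\geqq}$.

This is Algorithm 4.2 of [8] without its list of accepted vertices, which does not affect the cuts. We require each cut to support $\mathcal P$ at $y^k$. The cuts of [8] do so for continuously differentiable data under a constraint qualification [8, Theorem 5.6], and all our examples are of this kind. We do not consider the heuristic cuts of [8, Sect. 6].

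A *run* is a sequence of admissible choices in (k1) and (k2), carried out in exact arithmetic and continued until the algorithm stops, if it does. We will often use the following fact.

**Proposition 2.2** *Let $s\notin\mathcal P$. If a linear inequality with nonzero normal holds on $\mathcal P$ and at $s$, then it is strict at $y(s)$.*

*Proof* It is strict at $\hat p$, and $\kappa(s)>0$. □

## 3 Counting deep cuts

Choose $D,r>0$ with

$$\mathcal Y\cup\{\hat p\}\subseteq y^I+[0,D]^p,\qquad \hat p-re\in\mathcal P .$$

Write $\kappa_k=\kappa(s^k)$ and $a^k=\hat p-y^k=(1-\kappa_k)(\hat p-s^k)$. The *support* of a cut is the set of indices $i$ with $\lambda^k_i>0$.

**Proposition 3.1** *The following statements hold.*

1. *$\lambda^{kT}a^k\ge r$ and $1-\kappa_k\ge r/D$.*
2. *If $\lambda_i^k>0$, then $|a_i^k|\le D$ and $|s^k_i-\hat p_i|\le D^2/r$.*
3. *If all cuts through a vertex $s$ of $S^k$ have supports of size at most two, then $s\in y^I+[0,D]^p$.*

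*Proof* 1. The first inequality is the cut evaluated at $\hat p-re$. The second follows from it because $\hat p-s^k\leqq De$.

2. Take $y\in\mathcal Y$ with $y\leqq y^k$. Since $\lambda^{kT}y\ge\lambda^{kT}y^k$, we have $y_i=y_i^k$. Hence $|a^k_i|\le D$, and the bound on $s^k_i$ follows from 1.

3. Fix $i$. Since $s$ is a vertex, some defining inequality of $S^k$ is tight at $s$ and has a normal $\lambda$ with $\lambda_i>0$. This inequality supports $\mathcal P$, and $\lambda$ vanishes outside $\{i,j\}$ for some $j\neq i$. Take $y\in\mathcal Y$ with $y_j=y^I_j$. Then $\lambda_is_i+\lambda_js_j\le\lambda_iy_i+\lambda_jy_j^I$ and $s_j\ge y^I_j$. Thus $s_i\le y_i\le y_i^I+D$. □

The next proof uses the packing of boundary points and normals due to Dudley [7] and Bronshteyn and Ivanov [5]. See [3, 9] for the analysis of adaptive methods on compact sets. Since the points $y^k$ need not be bounded, we apply the packing to each support separately.

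**Proposition 3.2** *Let $\eta>0$. In any run, the number of indices $k$ with $\kappa_k\ge\eta$ is at most*

$$p\left(2+2\sqrt{pD/(r\eta)}\right)^{p-1}.$$

*Proof* Let $j<k$ be two such indices. As $s^k$ satisfies cut $j$, we have $\lambda^{jT}a^k\le(1-\kappa_k)\lambda^{jT}a^j$. As $y^j$ satisfies cut $k$, we have $\lambda^{kT}a^j\le\lambda^{kT}a^k$. By Proposition 3.1,

$$(\lambda^k-\lambda^j)^T(a^k-a^j)\ge r\eta .$$

Now consider only cuts with a fixed support $I$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the vectors with component sum zero, and put $\zeta^k=\Pi(a^k_I+D\lambda^k_I)$. Then $\|\zeta^k\|\le2D\sqrt p$. The projection fixes $\lambda^k_I-\lambda^j_I$, so the inequality $\|a+b\|^2\ge4a^Tb$ gives $\|\zeta^k-\zeta^j\|^2\ge4Dr\eta$.

Comparing volumes in dimension $|I|-1$, there are at most $X^{|I|-1}$ such cuts, where $X=1+2\sqrt{pD/(r\eta)}$. The sum over all nonempty $I$ is at most $p(1+X)^{p-1}$. □

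These proofs do not use the form of the test in (k1). This gives a simple repair of the algorithm.

**Corollary 3.3** *Replace $d(s)$ in (k1) by $d^+(s)=\max_i\,(y_i(s)-s_i)$. Then every run stops after at most $p\,(2+2D\sqrt{p/(r\epsilon)})^{p-1}$ cuts, and every nondominated point of $\mathcal P^i$ is a weakly $\epsilon e$-nondominated point of $\mathcal P$.*

*Proof* We have $d^+(s)\le\kappa(s)D$, so Proposition 3.2 with $\eta=\epsilon/D$ counts all cuts. At termination $y(s)\leqq s+\epsilon e$ for all vertices $s$. Hence $\mathcal P+\epsilon e\subseteq S^k+\epsilon e\subseteq\mathcal P^i$. If $y'\in\mathcal P$ and $y'<y-\epsilon e$, then $y'+\epsilon e\in\mathcal P^i$ dominates $y$. □

In the rest of the paper we use the original error (2).

## 4 Two and three objectives

**Theorem 4.1** *For $p=2$, every run of Algorithm 2.1 makes at most $4+7D/\sqrt{r\epsilon}$ cuts. For $p=3$, every run is finite.*

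*Proof* If $p=2$, all vertices lie in $y^I+[0,D]^2$ by Proposition 3.1(3). So every cut has $\kappa_k>\epsilon/(\sqrt2D)$, and Proposition 3.2 gives the bound.

Let $p=3$ and suppose that a run is infinite. By Proposition 3.2 we have $\kappa_k\to0$, and so $\|s^k\|\to\infty$ by (2). By Proposition 3.1(2), only finitely many cuts have full support. The hyperplane of each of them meets $S^0$ in a bounded set. Hence, for large $k$, the vertex $s^k$ lies on none of them. Proposition 3.1(3) then gives $s^k\in y^I+[0,D]^3$, a contradiction. □

For $p=3$ this argument gives no bound in terms of $D$, $r$ and $\epsilon$. We show that there is none.

**Example 4.2** Let $\nu(\theta)=-(\cos(\frac\pi4+\theta),\sin(\frac\pi4+\theta))^T$ and $0<\sigma\le\frac1{10}$. Consider

$$\begin{aligned}\min\ &(x_1,x_2,x_3)\\ \text{s.t. }\ &x_1^2+x_2^2\le1,\qquad 0\le x_3\le1,\\ &(x_1,x_2)\,\nu(\sigma)\le1-\sigma^2(1-x_3),\end{aligned}$$

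with $\hat p=(0,0,1)$. For every $\sigma$ we have $y^I=(-1,-1,0)$, and we can take $D=2$ and $r=\frac12$.

**Theorem 4.3** *Let $0<\epsilon\le\frac12$ and $N\in\mathbb N$. If $\sigma$ is small enough, then every run on Example 4.2 makes more than $N$ cuts.*

*Proof* Write $y=(q,u)\in\mathbb R^2\times\mathbb R$. The set $\mathcal P$ is described by $u\ge0$ and

$$T_\theta:\ \nu(\theta)^Tq\le1\quad(|\theta|\le\tfrac\pi4),\qquad F:\ \nu(\sigma)^Tq\le1-\sigma^2(1-u).$$

Indeed, these inequalities are valid for $\mathcal P$, and if they hold then $(\min\{q_1,0\},\min\{q_2,0\},\min\{u,1\})$ is feasible. The polyhedron $S^0$ is given by $u\ge0$ and $T_{\pm\pi/4}$.

The segment from $y^I$ to $\hat p$ contains $(\nu(0),1-1/\sqrt2)$, which still violates $F$. So $d(y^I)>\frac12$, and the first cut is $F$. By Proposition 2.2 all later cuts are tangents $T_\theta$. If a later vertex $s=(q,u)$ has $q=\|q\|\nu(\theta)$ with $\|q\|>1$ and $|\theta|\le\frac\pi4$, then its cut is $T_\theta$ and $\kappa(s)=1-1/\|q\|$.

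Below, $c,c'>0$ and the constants in $O(\cdot)$ depend only on $N$, and $\sigma$ is small. We claim that for $1\le k\le N$ every tangent in the description of $S^k$ has an angle

$$\theta=a+b\sigma+O(\sigma^2),\qquad a\in2^{-k}\tfrac\pi4\mathbb Z,\quad 0\le b\le1-2^{-k}.\tag{3}$$

This holds for $k=1$. If $s^k$ lies on two tangents, the new angle is the mean of their angles and satisfies (3) for $k+1$. Otherwise $s^k$ lies on one tangent $T_\theta$, on $F$ and on $u=0$. Then

$$q=\nu(\theta)+\xi\,\nu(\theta+\tfrac\pi2),\qquad \xi=\tan\frac{\sigma-\theta}2-\frac{\sigma^2}{\sin(\sigma-\theta)}.$$

If $a=0$ in (3), then $c\sigma\le\sigma-\theta\le2\sigma$. This gives $\xi=O(\sigma)$ and $d(s^k)=O(\sigma^2)<\epsilon$, so the vertex cannot have been chosen. If $a\ne0$, the new angle is $\theta+\arctan\xi=\frac12(\theta+\sigma)+O(\sigma^2)$, which satisfies (3) for $k+1$. This proves the claim.

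By (3), the two tangents of $S^k$ whose angles $\theta_-<\sigma<\theta_+$ are next to $\sigma$ satisfy $\sigma-\theta_-\ge c\sigma$ and $\theta_+-\sigma\ge c$. Their intersection point $q$ satisfies all other tangent inequalities of $S^k$, and

$$\nu(\sigma)^Tq-1=\frac{2\sin\frac{\theta_+-\sigma}2\,\sin\frac{\sigma-\theta_-}2}{\cos\frac{\theta_+-\theta_-}2}\ge c'\sigma .$$

Hence these two tangents and $F$ define a vertex $s=(q,u)$ with $u-1\ge c'/\sigma$. It has $\kappa(s)=1-\cos\frac{\theta_+-\theta_-}{2}\ge1-\cos\frac c2$. Therefore $d(s)\ge\kappa(s)(u-1)>\epsilon$, and the algorithm does not stop at $S^k$. □

## 5 A polynomial example with four objectives

In this section and the next we write points of $\mathbb R^4$ as $y=(z,-t,u,v)$. The coordinates of $\hat p$ carry a hat, those of $y(s)$ a bar, and those of $s$ the subscript $s$. We take $\hat p\in[1,2]^4$, so that $\hat z,\hat u,\hat v\in[1,2]$ and $\hat t\in[-2,-1]$. We also set

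$$w_j=u\ \text{ for odd }j,\qquad w_j=v\ \text{ for even }j .$$

**Example 5.1** Let $0<\gamma\le10^{-3}$ and consider

$$\begin{aligned}\min\ &\bigl(x_1^2+(x_1-x_2)^6+(x_1-x_3)^6,\ -x_1,\ x_2,\ x_3\bigr)\\ \text{s.t. }\ &3x_1-x_2\le2\gamma,\qquad 0\le x_1,x_2,x_3\le\gamma .\end{aligned}$$

The first objective has a range of about $\gamma^2$.

**Theorem 5.2** *For every $\hat p\in[1,2]^4$ and every $0<\epsilon\le\gamma^2/4$, Algorithm 2.1 has an infinite run on Example 5.1. In this run $d(s^k)\to\infty$.*

*Proof* The set $\mathcal P$ is described by

$$z\ge\Phi:=t_+^2+(t-u)_+^6+(t-v)_+^6,\qquad t\le\gamma,\qquad 3t\le2\gamma+u,\qquad u,v\ge0 .$$

These inequalities are necessary by monotonicity. For sufficiency take $x=(t_+,\min\{u,t_+\},\min\{v,t_+\})$.

The ideal point has $t=\gamma$ and $z=u=v=0$. On the segment from it to $\hat p$, the inequality $3t\le2\gamma+u$ fails for $\kappa<\gamma/9$, whereas $z>\Phi$ for $\kappa\ge\gamma/9$. So this inequality is the first cut, and $d(s^0)\ge\gamma/9>\epsilon$.

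Put $\tau_0=\gamma$, $\tau_1=2\gamma/3$ and $\alpha_1=\frac13$. We construct a run whose $j$th cut, restricted to $z=0$, reads $t\le\tau_j+\alpha_jw_j$, where for $j\ge2$

$$\tfrac12(1-7\tau_{j-2})\le\frac{\tau_j}{\tau_{j-2}}\le\tfrac12,\qquad 0<\alpha_j\le3\tau_{j-2}^4 .\tag{4}$$

Suppose that $k\ge1$ such cuts have been made. By (4), each of the ratios $2^i\tau_{2i}/\tau_0$ and $2^i\tau_{2i+1}/\tau_1$ defined so far lies in $[1-14\gamma,1]$. Hence $\frac12\le\tau_j/\tau_{j-1}\le\frac45$ for $1\le j\le k$. Let $\tau=\tau_{k-1}$ and define $s^k$ by

$$z=0,\qquad t=\tau,\qquad w_{k+1}=0,\qquad w_k=R_k:=(\tau-\tau_k)/\alpha_k .$$

This point satisfies all cuts. It is the only point on $z=0$, $w_{k+1}=0$ and the last two cuts, where for $k=1$ the bound $t\le\gamma$ replaces the earlier cut. So it is a vertex of $S^k$, and it is not in $\mathcal P$. We have $R_1=\tau$, and $R_k\ge1/(240\tau^3)$ for $k\ge2$.

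Let $\kappa=\kappa(s^k)$. By Proposition 2.2, only $z\ge\Phi$ is tight at $y^k$, so $\kappa\hat z=\Phi(\bar t,\bar u,\bar v)$. Moreover $\tau-3\kappa\le\bar t\le\tau-\kappa$. It follows in turn that

$$\kappa\le2\tau^2,\qquad \bar t\ge\tau-6\tau^2,\qquad \kappa\ge\tau^2/3 .$$

Also $\bar w_k\ge\min\{R_k,1\}\ge\tau>\bar t$ and $0<\bar w_{k+1}\le4\tau^2<\bar t$. Thus $\Phi=t^2+(t-w_{k+1})^6$ near $y^k$, and the cut is the tangent hyperplane. With $h=\bar t-\bar w_{k+1}\in(0,\bar t)$, its restriction to $z=0$ is $t\le\tau_{k+1}+\alpha_{k+1}w_{k+1}$, where

$$\tau_{k+1}=\frac{\bar t^2+5h^6}{2\bar t+6h^5},\qquad\alpha_{k+1}=\frac{3h^5}{\bar t+3h^5}.$$

So $0<\alpha_{k+1}\le3\tau^4$ and $\bar t(1-3\tau^4)\le2\tau_{k+1}\le\bar t+5\tau^5$. Since $\tau-6\tau^2\le\bar t\le\tau-\tau^2/3$, condition (4) holds for $j=k+1$.

It remains to check that these vertices may be chosen. We have $d(s^1)\ge\kappa\hat z\ge\gamma^2/3>\epsilon$. For $k\ge2$,

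$$d(s^k)\ge\kappa(R_k-2)\ge\frac1{1000\,\tau_{k-1}}\ge1 .$$

As $\tau_k\to0$, we obtain $d(s^k)\to\infty$. □

## 6 A smooth problem on which every run is infinite

Theorem 5.2 uses a particular order of the vertices, so one might hope that a good selection rule ensures termination. Our main result excludes this.

**Theorem 6.1** *Let $p\ge4$ and $\hat p\in\mathbb R^p$ with $\hat p>0$. There are $\epsilon_0>0$ and a problem (1) with $\hat p\in\operatorname{int}\mathcal P$ such that the following hold.*

1. *The objectives are linear. The feasible set is the part of $[0,1]^4$ cut out by four convex $C^\infty$ constraints, and Slater's condition holds.*
2. *For every $0<\epsilon\le\epsilon_0$, every run of Algorithm 2.1 is infinite.*

Until the last paragraph of the proof we assume that $p=4$, that $\hat p\in[1,2]^4$, and that $1,\hat p_1,\dots,\hat p_4$ are linearly independent over $\mathbb Q$. In this case we obtain $\epsilon_0=1/500$.

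We start from a convex polygon in the $(t,z)$-plane with infinitely many edges $G_j$. Next to each corner we remove a thin sliver by a hyperplane $F_j$ that is slightly tilted in the direction $w_j$. The corners are placed so that the algorithm always finds $F_j$ before $G_j$, and $F_j$ creates a remote vertex.

### Construction

For $0\le t\le1$ and $0\le z\le\frac1{100}$ let

$$\pi(t,z)=\frac{t\hat z-z\hat t}{\hat z-z}$$

be the central projection from $(\hat t,\hat z)$ onto the line $z=0$. It is constant on lines through $(\hat t,\hat z)$, and

$$\partial_t\pi\ge1,\qquad\partial_z\pi>0,\qquad t\le\pi(t,z)\le t+4z .\tag{5}$$

For $j\ge0$ put

$$c_j=\frac2{j+2},\qquad\ell_j=c_j-c_{j+1},\qquad K_j=10^{j+4}.$$

Then $\ell_0=\frac13$, $\frac12\le\ell_{j+1}/\ell_j\le1$ and $K_j\ell_j\ge10$.

Let $m_0=\frac1{100}$. Given a rational $m_j\in(0,\frac1{100}]$, set $G_j(t)=m_j(t-c_{j+1})$. On $[c_{j+1},c_j]$ the function $\pi(t,G_j(t))$ increases continuously from $c_{j+1}$ to a value above $c_j$. So we can choose a rational $b_j\in(c_{j+1},c_j)$ such that

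$$c_j-\frac1{2K_j}<\pi_j:=\pi(b_j,G_j(b_j))<c_j .\tag{6}$$

In particular $\pi_j>c_{j+1}>\pi_{j+1}$, and (5) gives $c_j-b_j\le\ell_j/4$. Define $m_{j+1}=m_j(b_j-c_{j+1})/(b_j-c_{j+2})$. Then

$$G_j-G_{j+1}=(m_j-m_{j+1})(t-b_j),\qquad\frac37\le\frac{m_{j+1}}{m_j}\le\frac23,\qquad b_j-b_{j+1}\ge b_j-c_{j+1}\ge\frac34\ell_j .\tag{7}$$

Next let $\eta_j=m_{j+1}\ell_j/24$, which decreases in $j$, and define

$$F_j(t,w_j)=G_j(t)+\delta_j\bigl(1-w_j-K_j(t-b_j)\bigr).$$

We choose the rational number $\delta_j>0$ so small that $\delta_j(1+K_j)\le\eta_j$ and that the zero $\tau_j$ of $F_j(\cdot,0)$ satisfies

$$\pi_{j+1}<\tau_j<c_{j+1}.\tag{8}$$

This is possible because $\tau_j$ tends to $c_{j+1}$ from below as $\delta_j\to0$. Finally, let

$$\Phi(t,u,v)=\sup_{j\ge0}\max\{G_j,F_j\}.$$

The functions $G_j$ and $F_j$ have the following properties.

- Their coefficients are $O(m_j)$, so they tend to zero locally uniformly. Hence $\Phi$ is finite and nonnegative.
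- They increase in $t$, do not increase in $u$ or $v$, and are negative if $t\le0$ and $u,v\ge0$.
- $F_j(\cdot,1)$ is a convex combination of $G_j$ and $G_{j+1}$.
- On $[0,1]^3$ we have $|F_j-G_j|\le\eta_j$.

Consequently, for $t\le1$ and $u,v\ge0$,

$$\Phi(t,u,v)=\Phi(t_+,\min\{u,1\},\min\{v,1\})\le\tfrac1{100}.\tag{9}$$

The function $\Phi$ has infinitely many pieces, but four smooth constraints suffice to describe it.

**Proposition 6.2** *There are convex $C^\infty$ functions $\Psi_1,\dots,\Psi_4$ on $\mathbb R^3$ whose maximum equals $\Phi$ on $[0,1]^3$.*

*Proof* Let $\omega$ be a convex $C^\infty$ function with $\omega(\xi)=\xi_+$ for $|\xi|\ge1$. Then $\xi_+\le\omega(\xi)\le\xi_++1$ for all $\xi$. Let $H$ stand for $F$ or $G$, and let $J$ be the set of even or of odd indices. For each of these four choices put

$$\Psi=\sum_{i\in J}\eta_i\,\omega\!\left(\frac{H_i-H_{i+2}}{\eta_i}\right).$$

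The series converges locally uniformly. The derivatives of order $N\ge1$ of its $i$th term are $O(m_i\ell_i^{1-N})$. These bounds are summable, because $m_i$ decays geometrically and $1/\ell_i$ grows quadratically. So $\Psi$ is convex and $C^\infty$. Telescoping gives $\Psi\ge H_j$ for all $j\in J$. It remains to prove $\Psi\le\Phi$ on $[0,1]^3$.

By (7), $G_i-G_{i+2}\ge6\eta_i$ for $t\ge b_i$, and $G_i-G_{i+2}\le-6\eta_i$ for $t\le b_{i+1}$. So the $i$th term equals $H_i-H_{i+2}$ in the first case and zero in the second. Thus $\Psi=0$ for $t=0$, and $\Psi$ equals $H_0$ or $H_1$ for $t\ge b_0$.

Now let $b_j\le t\le b_{j-1}$. If $j\in J$, then $\Psi=H_j\le\Phi$. Otherwise

$$\Psi=H_{j+1}+\eta_{j-1}\,\omega\bigl((H_{j-1}-H_{j+1})/\eta_{j-1}\bigr).$$

If $|H_{j-1}-H_{j+1}|\ge\eta_{j-1}$, this equals $\max\{H_{j-1},H_{j+1}\}\le\Phi$. If not, it is at most $\min\{G_{j-1},G_{j+1}\}+3\eta_{j-1}$. One of $b_{j-1}-t$ and $t-b_j$ is at least $\frac38\ell_{j-1}$, so (7) gives

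$$G_j-\min\{G_{j-1},G_{j+1}\}\ge\frac{m_j}3\cdot\frac38\ell_{j-1}=3\eta_{j-1}.$$

Hence $\Psi\le G_j\le\Phi$. □

Our problem is

$$\min\ (z,-t,u,v)\quad\text{s.t. }\ \Psi_l(t,u,v)\le z\ \ (l=1,\dots,4),\quad(z,t,u,v)\in[0,1]^4.\tag{10}$$

The centre of the cube is a Slater point. By (9) and the monotonicity of $\Phi$, the set $\mathcal P$ is described by

$$z\ge\Phi(t,u,v),\qquad t\le1,\qquad u,v\ge0 .$$

In particular $\hat p\in\operatorname{int}\mathcal P$. The polyhedron $S^0$ is given by $t\le1$ and $z,u,v\ge0$.

### The order of the cuts

We call the inequalities $z\ge G_j$ and $z\ge F_j$ the cuts $G_j$ and $F_j$, and say that they have *level* $j$. The arguments below hold for any sequence of cuts made as in (k2) at vertices outside $\mathcal P$, regardless of the stopping test.

**Proposition 6.3** *Every cut made on problem (10) is one of the $G_j$ or $F_j$.*

*Proof* By induction, the current polyhedron and the chosen vertex $s$ are rational. By Proposition 2.2 the inequalities of $S^0$ are strict at $y(s)$. Hence $\bar z=\Phi(\bar t,\bar u,\bar v)>0$, and near this point $\Phi$ is the maximum of finitely many of its pieces.

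Suppose that two different functions $A_1,A_2$ among the $z-G_j$ and $z-F_j$ vanish at $y(s)$. Both are negative at $s$ by Proposition 2.2. The rational affine function $A_2(s)A_1-A_1(s)A_2$ vanishes at $s$ and at $y(s)$, and therefore at $\hat p$. By the choice of $\hat p$ it is identically zero. Since $z$ has coefficient one in both $A_1$ and $A_2$, we get $A_1=A_2$, a contradiction.

So exactly one inequality is tight at $y(s)$, and it defines the only supporting hyperplane there. □

**Proposition 6.4** *Let $s\notin\mathcal P$ be a vertex of the current polyhedron, and let $j\ge0$.*

1. *If $\pi(t_s,z_s)>\pi_j$, then the cut made at $s$ has level at most $j$.*
2. *If $z=w_j=0$ at $s$ and $t_s\le c_j$, then the cut made at $s$ is not $G_j$.*

*Proof* The function $\Phi$ is positive at both $s$ and $y(s)$. By (9), both points have $0<t\le1$ and $0\le z\le\frac1{100}$. So $\pi$ is defined at both, and $\pi(t_s,z_s)=\pi(\bar t,\bar z)$.

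1. Suppose that the cut is $H\in\{G_i,F_i\}$ with $i>j$, and regard $H$ as a function of $t$ with $w_i=\bar w_i$ fixed. By (7) we have $K_i(b_j-b_i)\ge1$, so $H(b_j)\le G_i(b_j)\le G_j(b_j)$. The slope of $H$ lies in $(0,m_j)$. Since $\bar z=H(\bar t)\ge G_j(\bar t)$, we obtain $\bar t\le b_j$ and then $\bar z\le G_j(b_j)$. By (5), $\pi(\bar t,\bar z)\le\pi_j$, a contradiction.

2. We have $\bar w_j=\kappa(s)\hat w_j\le2\kappa(s)\hat z=2\bar z\le\frac12$. If the cut is $G_j$, then $F_j\le G_j$ at $y(s)$. This gives $\bar t\ge b_j+1/(2K_j)$, and so $\bar z\ge G_j(b_j)$. By (5) and (6),

$$t_s=\pi(\bar t,\bar z)\ge\pi_j+\frac1{2K_j}>c_j,$$

a contradiction. □

**Proposition 6.5** *If $k\ge1$ and $j$ is the highest level among the first $k$ cuts, then $F_j$ is one of these cuts.*

*Proof* The ideal point has $z=u=v=0$ and $t=c_0>\pi_0$. By Proposition 6.4 the first cut is $F_0$. It therefore suffices to show that if all cuts so far have level at most $j$, then the next cut has level at most $j$ or is $F_{j+1}$. Let $s$ be the chosen vertex.

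Suppose first that $s$ lies on $t=1$ or on a cut of level $i<j$. Since $z,u,v\ge0$ at $s$, we have $t_s=1$ or $t_s\ge\tau_i>\pi_{i+1}\ge\pi_j$. Hence $\pi(t_s,z_s)>\pi_j$, and the new cut has level at most $j$.

Otherwise the inequalities tight at $s$ are among $z\ge0$, $w_j\ge0$, $w_{j+1}\ge0$, $F_j$ and $G_j$. Four independent ones are tight, so $w_{j+1}=0$ at $s$. There are two cases.

- If $z_s>0$, then $F_j$, $G_j$ and $w_j\ge0$ are tight. Thus $t_s=b_j+1/K_j$ and $z_s=G_j(t_s)$. Again $\pi(t_s,z_s)>\pi_j$, and the new cut has level at most $j$.
- If $z_s=0$, then either $G_j$ is tight and $t_s=c_{j+1}$, or $F_j$ and $w_j\ge0$ are tight and $t_s=\tau_j$. By (8), $\pi_{j+1}<t_s\le c_{j+1}$. Proposition 6.4 shows that the new cut has level at most $j+1$ and is not $G_{j+1}$. □

We can now prove the main result.

*Proof of Theorem 6.1* We show that every $S^k$ has a vertex $s$ with $d(s)>1/500$. First note that if $s\in S^0$ has $z_s=0$ and $t_s\ge c_i$, then $s\notin\mathcal P$ and

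$$2\kappa(s)\ge\bar z\ge G_i(\bar t)\ge m_i\bigl(\ell_i-3\kappa(s)\bigr),\qquad\text{so}\qquad\kappa(s)\ge m_i\ell_i/3 .\tag{11}$$

With $i=0$ this gives $d(y^I)\ge2m_0\ell_0/3=1/450$.

Let $k\ge1$, and let $j$ be the highest level among the cuts. Consider the face $E=S^k\cap\{z=0,\ w_{j+1}=0\}$. It contains the point with

$$t=c_{j+1},\qquad w_j=R_j:=1+K_j(b_j-c_{j+1}).$$

Indeed, at this point $F_j=G_j=0$, and all $F_i$ and $G_i$ with $i<j$ are negative by (8). The coordinate $t$ is bounded above on $E$, and $E$ contains no line. So $t$ attains its maximum over $E$ at a vertex $s$ of $S^k$, and $t_s\ge c_{j+1}$.

By Proposition 6.5, $s$ satisfies the cut $F_j$. This forces $w_j\ge R_j$ at $s$. By (7) we have $R_j-2\ge K_j\ell_j/2$. Together with (11), $\ell_j\ge2^{-j}/3$ and $m_j\ge(3/7)^j/100$, we obtain

$$d(s)\ge\kappa(s)(R_j-2)\ge\frac{K_j\,\ell_j\,\ell_{j+1}\,m_{j+1}}6\ge\frac13\left(\frac{15}{14}\right)^j .$$

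Hence the algorithm never stops if $\epsilon\le1/500$.

Finally we remove the assumptions on $\hat p$ and $p$. Multiplying the objectives by positive constants moves the interior point used above to any prescribed positive point of $\mathbb R^4$. This preserves vertices, segments and supporting hyperplanes, and changes $d$ by at most a constant factor. So every polyhedron that can occur has a vertex with $d(s)>\epsilon_0$, for some fixed $\epsilon_0>0$. For $p>4$ we add objectives that are identically zero, which replaces $\mathcal P$ by $\mathcal P\times\mathbb R^{p-4}_{\geqq}$. The new components of each $y^k$ are positive, so the cuts do not involve them. The same cuts occur as before, and $d$ does not decrease. □

## 7 Conclusion

For compact feasible sets and supporting cuts, the algorithm of Ehrgott, Shao and Schöbel is finite on all convex problems if and only if there are at most three objectives. A bound in terms of $D$, $r$ and $\epsilon$ exists only for two. The failure is due to the stopping test, which also counts the components in which the boundary point is better than the vertex. These components play no role in the approximation guarantee. Ignoring them gives $O(\epsilon^{-(p-1)/2})$ cuts for every fixed problem and every vertex order, without a bounding box or additional subproblems.

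Our two examples with four objectives have different limitations. The polynomial example works for a whole cube of interior points, but uses a particular vertex order. The smooth example works for all vertex orders, but is built for the given interior point. We do not know whether one problem can defeat all vertex orders for an open set of interior points, or whether a polynomial problem can defeat all vertex orders.
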